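\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{hypothesis}{Hypothesis}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of the Stability of $m$-Power Regularized Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A penalty on the norm of the predictor limits the influence of any single training example. Audiffren and Kadri showed that least squares regression in a reproducing kernel Hilbert space is uniformly stable when the penalty is the $m$-th power of the norm, for any $m>1$. Their proof uses different convexity inequalities on the two sides of $m=2$. We give a short, self-contained proof in which one fact replaces all of these inequalities: the diagonals of a rhombus are perpendicular. For $m\ge2$ we obtain their bound with an equal or smaller constant. For $1<m<2$ we obtain the rate $1/n$ of their appendix with an explicit constant, and we show that the faster rate printed in their theorem is false. Both of our rates are optimal. The method also reaches $m=1$, below which stability can fail.
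\end{abstract}

\section{Introduction}

A learning algorithm is stable if deleting one training example has little effect on its loss. Bousquet and Elisseeff~\cite{BE} derived generalization bounds from this property, and verified it for methods that penalize the squared norm of a reproducing kernel Hilbert space~(RKHS). Their argument expands a square. For other powers of the norm, whose learning rates are studied in~\cite{MN,SHS}, that expansion needs a substitute. Our aim is to supply a very simple one.

Our starting point is the work of Audiffren and Kadri~\cite{AK} on $m$-power regularized least squares regression ($m$-RLSR). Their Theorem~2 asserts uniform stability for all $m>1$; the range $m\ge2$ also appears in~\cite{AK2}. The proof follows~\cite{BE} in comparing two solutions with their midpoint, and must then bound the convexity gap of $\|\cdot\|^m$ from below. For $m\ge 2$ it derives a Clarkson-type inequality using the binomial series. For $m<2$ it quotes a Hanner-type inequality and a second-order scalar inequality with an unspecified constant. The general criterion of Wibisono, Rosasco and Poggio~\cite{WRP}, restated in~\cite{LLNT}, takes such a midpoint bound as its hypothesis.

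Another established route to stability, which we adopt, starts from first-order optimality conditions (see~\cite{Zhang} and~\cite[Chapter~5]{SC}). The closest use of it that we know is by del Aguila Pla, Neumayer and Unser~\cite{ANU}. They treat $\ell_p$ penalties under perturbation of the measurements, and obtain bounds of the same form as ours. For $m$-RLSR this route calls for monotonicity inequalities for the map $f\mapsto\|f\|^{m-2}f$, which are classical in the theory of the $p$-Laplacian~\cite{Lindqvist,Bystrom,GGM}. The usual proofs, as in~\cite{Lindqvist}, use an algebraic identity for $m\ge2$ and integrate a derivative along a segment for $m<2$.

The simplification made here is a choice of axes. If $u$ and $v$ are the directions of the two solutions, we work along $u+v$ and $u-v$. These axes are perpendicular, and along each of them it only remains to bound the slope of a chord of a power function. We claim no priority for the monotonicity inequalities that this yields, nor for the folklore principle that such inequalities are decided by collinear vectors. The paper contains:
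\begin{itemize}
\item a proof of stability for all $m>1$ that quotes no result beyond elementary calculus and Hilbert space geometry, and separates the two ranges of $m$ only in a final scalar estimate,
\item examples showing that the rates are optimal, that the formula printed in~\cite[Theorem~2]{AK} is false for $1<m<2$, and that stability can fail for $m<1$,
\item an extension to $m=1$, a case announced in~\cite{AK} but not covered by the theorem there.
\end{itemize}

\section{Problem Overview}\label{sec:overview}

We fix the setting and then recall the bound to be proved.

\smallskip
\textbf{Notation.}
Let $\h$ be a real RKHS on a set $\X$, with kernel $k$ and norm $\|\cdot\|$. Put $k_x=k(x,\cdot)$, so that $f(x)=\langle f,k_x\rangle$. The cost of $f$ at $(x,y)$ is $c(y,f,x)=(y-f(x))^2$. A training set is $Z=((x_1,y_1),\dots,(x_n,y_n))$, and $Z^i$ is $Z$ without its $i$-th example.

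\smallskip
\textbf{The $m$-power problem.}
Given $m,\lambda>0$ and weights $w_j\ge0$ with $\sum_j w_j\le1$, consider
\begin{equation}\label{eq:problem}
\min_{f\in\h}\ L_w(f)+\lambda\|f\|^m,
\quad L_w(f)=\sum_{j=1}^n w_j\,c(y_j,f,x_j).
\end{equation}
A minimizer exists: projection onto the span of the $k_{x_j}$ does not increase the objective, which is continuous and coercive on that span. The output $f_Z$ of $m$-RLSR is a minimizer for the weights $w_j=1/n$.

\smallskip
\textbf{Deleting an example.}
The function $f_{Z^i}$ is a minimizer for weights $w'$ with $w'_i=0$. One may leave the other weights at $1/n$, as in the argument of~\cite{BE} that~\cite{AK} follows. One may also raise them to $1/(n-1)$, which amounts to running the algorithm on $Z^i$. We cover both conventions by setting $\nu=1$ for the first and $\nu=2$ for the second. Then
\begin{equation}\label{eq:weights}
\sum_{j=1}^n|w_j-w'_j|\le\frac{\nu}{n}.
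\end{equation}

\smallskip
\textbf{The bound of Audiffren and Kadri.}
Let $C_y$ bound $|y|$, let $\kappa$ bound $\|k_x\|$, and put
\[
R=(C_y^2/\lambda)^{1/m},\qquad \sigma=2(C_y+\kappa R).
\]
The stability constant stated in~\cite[Theorem~2]{AK} is
\begin{equation}\label{eq:AK}
\beta_{\rm AK}=\sigma\kappa
\Big(\frac{2^{m-1}\sigma\kappa}{\lambda n b}\Big)^{\frac1{m-1}},
\end{equation}
with $b=2$ for $m\ge2$ and $b=2^{m-1}R^{m-2}$ for $1<m<2$.

In the second range \eqref{eq:AK} is $o(1/n)$, which Section~\ref{sec:examples} shows to be impossible. The main text of~\cite{AK} uses a midpoint bound with the $m$-th power of the distance, whereas its appendix proves one with the square and concludes with the rate $O(1/n)$. We therefore prove \eqref{eq:AK} for $m\ge2$, and the rate $O(1/n)$ for $1<m<2$.

\section{Solution of the $m$-Power Problem}

For completeness we record the formula of~\cite[Theorem~1]{AK} for $f_Z$; the stability proof does not use it. The argument is the differentiation indicated there, carried out directly in $\h$. Let $K=(k(x_i,x_j))_{i,j}$, $Y=(y_1,\dots,y_n)^\top$ and, for $t>0$,
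\begin{gather*}
\alpha_t=(K+tI)^{-1}Y,\qquad f_t=\sum_j(\alpha_t)_jk_{x_j},\\
\Gamma(t)=t^2\alpha_t^\top\alpha_t+n\lambda(\alpha_t^\top K\alpha_t)^{m/2}.
\end{gather*}

\begin{proposition}
Let $m>0$. If $f_Z$ is unique and nonzero, then $\Gamma$ has exactly one minimizer $\gamma>0$, and $f_Z=f_\gamma$.
\end{proposition}

\begin{proof}
The equation $tf=\sum_j(y_j-f(x_j))k_{x_j}$ holds for $f=f_t$. It has no other solution, because the coefficients $a_j=(y_j-f(x_j))/t$ of a solution satisfy $ta=Y-Ka$. The optimality condition for $f_Z$ is this equation with $t=\gamma:=\frac12n\lambda m\|f_Z\|^{m-2}$, so $f_Z=f_\gamma$. Since $\Gamma(t)/n$ is the objective at $f_t$, a number $t$ minimizes $\Gamma$ exactly when $f_t=f_Z$. In that case $tf_Z=\gamma f_Z$, so $t=\gamma$.
\end{proof}

The condition $f_Z\ne0$, absent from~\cite{AK}, cannot be dropped: $\Gamma$ vanishes identically when $Y=0$. The coefficients of $f_Z$ are unique only up to $\ker K$.

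\section{Stability Analysis}\label{sec:stability}

We now turn to the main result. The examples are independent copies of a random pair $(\mathbf X,\mathbf Y)$.

\begin{definition}[Uniform stability~\cite{BE}]
An algorithm is $\beta$-uniformly stable, where $\beta$ depends on $n$, if
\[
|c(y,f_Z,x)-c(y,f_{Z^i},x)|\le\beta
\]
almost surely, for every $n$ and $i\le n$, where $Z$ has size $n$ and $(x,y)$ is a further independent example.
\end{definition}

Our assumptions are Hypotheses~1 and~2 of~\cite{AK}, with equality allowed.

\begin{hypothesis}\label{hyp:y}
There is $C_y>0$ with $|\mathbf Y|\le C_y$ almost surely.
\end{hypothesis}

\begin{hypothesis}\label{hyp:k}
There is $\kappa>0$ with $k(x,x)\le\kappa^2$ for all $x$.
\end{hypothesis}

\begin{theorem}[Uniform stability of $m$-RLSR]\label{th:main}
Under Hypotheses~\ref{hyp:y} and~\ref{hyp:k}, $m$-RLSR is $\beta$-uniformly stable with
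\[
\beta=
\begin{cases}
\displaystyle\sigma\kappa
\Big(\frac{2^{m-2}\nu\sigma\kappa}{m\lambda n}\Big)^{\frac1{m-1}}
&\text{if } m\ge2,\\[3mm]
\displaystyle\frac{\nu\sigma^2\kappa^2R^{2-m}}{m(m-1)\lambda n}
&\text{if } 1<m\le2.
\end{cases}
\]
\end{theorem}

For $m\ge2$ we have $\beta=(\nu/m)^{1/(m-1)}\beta_{\rm AK}\le\beta_{\rm AK}$, so \eqref{eq:AK} holds under either convention. For $m=2$ and $\nu=1$, both formulas give the constant $\sigma^2\kappa^2/(2\lambda n)$ of~\cite[Theorem~22]{BE}.

The geometric step does not involve $m$.

\begin{lemma}\label{lem:rhombus}
Let $u,v$ be unit vectors, $p=(u+v)/2$ and $q=(u-v)/2$. For all real $A,B,r,s$,
\begin{multline}\label{eq:rhombus}
\langle Au-Bv,\,ru-sv\rangle\\
=(A-B)(r-s)\|p\|^2+(A+B)(r+s)\|q\|^2.
\end{multline}
If $r\ge s\ge0$ and $A\pm B\ge\mu(r\pm s)$ for both signs, this is at least $\mu\|ru-sv\|^2$.
\end{lemma}

\begin{proof}
We have $p\perp q$ and $Au-Bv=(A-B)p+(A+B)q$, which gives \eqref{eq:rhombus}. Now compare term by term with the case $(A,B)=(\mu r,\mu s)$.
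\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $f,g$ minimize \eqref{eq:problem} for weights $w,w'$ satisfying \eqref{eq:weights}, and let $h=f-g$. We may assume $h\ne0$. Comparison with the zero function gives $\|f\|,\|g\|\le R$. On the ball of radius $R$, the gradient $2(f(x)-y)k_x$ of a cost has norm at most $\sigma\kappa$. The costs of $f$ and $g$ thus differ by at most $\sigma\kappa\|h\|$, and it remains to bound $\|h\|$.

Write $f=ru$ and $g=sv$ with unit vectors $u,v$ and, by symmetry, $r\ge s\ge0$. If $s=0$, take $v=u$. The optimality conditions are
\[
\nabla L_w(f)=-\lambda mr^{m-1}u,\quad
\nabla L_{w'}(g)=-\lambda ms^{m-1}v.
\]
Subtract them and take the inner product with $h$. Since $\langle\nabla L_w(f)-\nabla L_w(g),h\rangle=2\sum_jw_jh(x_j)^2$, we get
\begin{multline}\label{eq:key}
\lambda m\langle r^{m-1}u-s^{m-1}v,\,h\rangle+2\sum_jw_jh(x_j)^2\\
=\langle\nabla L_{w'}(g)-\nabla L_w(g),\,h\rangle
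\le\frac{\nu\sigma\kappa}{n}\|h\|.
\end{multline}
Drop the sum of squares. By Lemma~\ref{lem:rhombus},
\begin{equation}\label{eq:mu}
\mu\|h\|\le\frac{\nu\sigma\kappa}{m\lambda n}
\quad\text{if}\quad r^{m-1}\pm s^{m-1}\ge\mu(r\pm s).
\end{equation}

If $m\le2$, take $\mu=(m-1)R^{m-2}$. Both signs hold because $t^{m-1}$ vanishes at $0$ and has slope at least $\mu$ on $(0,R]$.

If $m\ge2$, take $\mu=(\frac{r+s}2)^{m-2}$, which is at least $(\|h\|/2)^{m-2}$. The plus sign holds by convexity of $t^{m-1}$, and the minus sign because $r^{m-1}-s^{m-1}\ge r^{m-2}(r-s)$.

In each case \eqref{eq:mu} gives $\sigma\kappa\|h\|\le\beta$.
\end{proof}

The constant in Theorem~\ref{th:main} diverges as $m\to1$. Keeping the sum of squares in \eqref{eq:key} removes the divergence and gives the following supplement, which is proved in the Appendix.

\begin{proposition}\label{prop:one}
Under Hypotheses~\ref{hyp:y} and~\ref{hyp:k}, and for $1\le m\le2$, $m$-RLSR is $\beta$-uniformly stable with
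\[
\beta=\frac{2\nu\sigma^2\kappa^2R^{2-m}}{m^2\lambda n}.
\]
\end{proposition}

\section{Examples}\label{sec:examples}

A one-dimensional model shows that neither the rates nor the range $m\ge1$ can be improved. Let $\X=\R$, $\phi(x)=\min(|x|,1)$ and $k(x,x')=\phi(x)\phi(x')$. Then $\h=\R\phi$ and $\|t\phi\|=|t|$. Let $(\mathbf X,\mathbf Y)$ be uniform on
\[
\{(0,0),\ (1,0),\ (1,1)\}.
\]
Both hypotheses hold strictly with $C_y=\kappa=2$. Every training set made of these points has positive probability, and every minimizer of \eqref{eq:problem} is $t\phi$ with $0\le t\le1$. Fix $\lambda>0$ and either deletion convention, and let $\beta_n^*$ be the least valid stability constant at sample size $n$.

\subsection{The rate is never faster than $1/n$}

Let $m>1$ and $n\ge2$. Let $Z$ consist of $n-1$ copies of $(1,1)$ and one copy of $(1,0)$, and delete the latter. Write $f_Z=t\phi$ and $f_{Z^i}=t'\phi$. In terms of the increasing function $\Psi(z)=z+\frac{\lambda m}2z^{m-1}$, the optimality conditions are
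\[
\Psi(t)=1-\frac1n,\qquad
\Psi(t')=
\begin{cases}
1-\frac{1-t'}n&\text{if }\nu=1,\\
1&\text{if }\nu=2.
\end{cases}
\]
Thus $t$ and $t'$ tend to the root $t_*\in(0,1)$ of $\Psi=1$, and $\Psi(t')-\Psi(t)\ge t'/n$. The cost at $(1,0)$ changes by $(t'+t)(t'-t)$, so the mean value theorem gives
\[
\liminf_{n\to\infty}\,n\beta_n^*\ge\frac{2t_*^2}{\Psi'(t_*)}>0.
\]
Hence the rate $1/n$ is optimal for $1<m\le2$, and \eqref{eq:AK} fails for large $n$ whenever $1<m<2$.

\subsection{The rate $n^{-1/(m-1)}$ is attained for $m\ge2$}

Let $Z$ consist of $n-1$ copies of $(0,0)$ and one copy of $(1,1)$, and delete the latter. Then $f_{Z^i}=0$, while $f_Z=t\phi$ with $\lambda mt^{m-1}=2(1-t)/n$. The cost at $(1,1)$ changes by $2t-t^2\ge t$. Therefore
\[
\beta_n^*\ge t\sim\Big(\frac2{\lambda mn}\Big)^{\frac1{m-1}}.
\]

\subsection{Stability can fail for $m<1$}

Let $0<m<1$ and $\lambda<1$, and take all inputs equal to $1$. Comparison with zero shows that $f_Z=t\phi$ satisfies $\lambda t^m\le2t$. So either $t=0$ or $t\ge t_0:=(\lambda/2)^{1/(1-m)}$. If all outputs are $0$, then $t=0$. If all are $1$, then $t\ne0$, because the objective is $\lambda$ at $\phi$ and $1$ at zero.

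Switch the outputs from $0$ to $1$ one at a time. At some step, say the $i$-th, the cost at $(1,0)$ jumps by at least $t_0^2$. The two training sets involved have the same $Z^i$. Hence $\beta_n^*\ge t_0^2/2$ for every $n$, however the algorithm chooses among minimizers.

\section{Conclusion}

Written along the diagonals of a rhombus, the optimality conditions of $m$-RLSR reduce its stability to two elementary estimates for $t^{m-1}$. For fixed $\lambda$, the worst-case rate is $n^{-1/(m-1)}$ when $m\ge2$ and $1/n$ when $1<m\le2$. The bound $O(1/n)$ persists at $m=1$, and there is no general stability guarantee for smaller exponents.

\appendix[Stability down to $m=1$]

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We keep the notation of Section~\ref{sec:stability}. Note that $r>0$, since $h\ne0$.

The upper bound on the left side of \eqref{eq:key} needs a new justification only if $m=1$ and $s=0$, where the penalty is not differentiable at $g$. In that case $v=u$, and we read $s^{m-1}$ as $1$. The one-sided derivative of the second objective at $g=0$ in the direction $h$ is $\langle\nabla L_{w'}(g)+\lambda v,h\rangle$, which is nonnegative by minimality. So \eqref{eq:key} holds with ``$\le$'' in place of ``$=$''.

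Put $S=\sum_jw_jh(x_j)^2$. We have $r-s\le\langle u,h\rangle$ and $L_w(f)\le C_y^2$. The optimality condition for $f$ and the Cauchy--Schwarz inequality then give
\begin{align*}
\lambda mr^{m-1}(r-s)&\le2\sum_jw_j(y_j-f(x_j))h(x_j)\\
&\le2C_y\sqrt S.
\end{align*}
Set $\tau=r/R$, $M=\frac12\lambda m^2R^{m-2}$ and $\theta=2(m-1)/m\in[0,1]$. Since $C_y^2=\lambda R^m$ and $\|p\|\le1$, it follows that
\[
2S\ge M\tau^{2m-2}(r-s)^2\|p\|^2.
\]
Next, $t^{m-1}$ is concave and is at least $R^{m-2}t$ on $[0,R]$. Using also $m\ge m^2/2$, we have
\begin{align*}
\lambda m(r^{m-1}-s^{m-1})&\ge M\theta\tau^{m-2}(r-s),\\
\lambda m(r^{m-1}+s^{m-1})&\ge M(r+s).
\end{align*}
By \eqref{eq:rhombus}, the left side of \eqref{eq:key} is therefore at least
\[
M\big[(\theta\tau^{m-2}+\tau^{2m-2})(r-s)^2\|p\|^2+(r+s)^2\|q\|^2\big].
\]
The weighted arithmetic--geometric mean inequality gives
\[
\theta\tau^{m-2}+(1-\theta)\tau^{2m-2}\ge\tau^{2m-2-m\theta}=1,
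\]
so the bracket is at least $\|h\|^2$. Thus $M\|h\|\le\nu\sigma\kappa/n$, and the cost changes by at most $\sigma\kappa\|h\|\le\beta$.
\end{proof}

\end{document}
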